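\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\begin{document}

\begin{center}
{\Large\bf A Short Derivation of the Low-Noise Entropy\\[1mm]
of a Binary Symmetric Hidden Markov Process}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A symmetric binary Markov chain with flip probability $0<p<1$ is
observed through a binary symmetric channel with noise $\eps$. We give
a short proof of the formula of Zuk, Kanter and Domany for the entropy
rate to order $\eps^2$. It consists of an exact one-step recursion and
one application of Taylor's formula. For the same model, differentiating
the recursion twice proves that the full series converges in an explicit
disc, and that a chain of length $\lceil (k+3)/2\rceil$ already gives
its $k$-th coefficient.
\end{abstract}

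\noindent{\bf Key words:} Hidden Markov Process, entropy rate,
low-noise expansion

\section{Introduction}

A Markov source that is seen only through a noisy channel produces a
{\it Hidden Markov Process (HMP)}; see \cite{EM} for a review. The
entropy rate $H$ of the output determines how far the received message
can be compressed, and also how much information per symbol the channel
delivers. No closed formula for $H$ is known even in the simplest
example, where a binary source changes sign with probability $p$ and the
channel corrupts each symbol with probability $\eps$. For fixed $0<p<1$
one therefore expands around the noiseless channel,
\begin{equation}
H(p,\eps)=\sum_{k\ge0}H^{(k)}(p)\,\eps^k .
\label{series}
\end{equation}

The linear term was found in \cite{JSS,OW}. The quadratic term is the
main result of Zuk, Kanter and Domany \cite{ZKD}. They wrote the
probability of a received word as the partition function of an Ising
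chain in a strong field, enumerated the configurations with at most two
overturned spins, expanded the logarithm, and summed over the fields.
They also conjectured that the conditional entropy of a chain of length
$N$ has the same $k$-th coefficient as $H$ once $N$ is past
$\lceil (k+3)/2\rceil$.

Zuk, Domany, Kanter and Aizenman \cite{ZDKA} proved this conjecture
under an analyticity assumption, by giving each site its own noise
parameter and studying mixed partial derivatives. Han and Marcus proved
analyticity using contraction in the Hilbert metric \cite{HM1}. They
gave another proof of the conjecture through the combinatorics of the
derivatives of $y\log y$ \cite{HM2}, and treated more degenerate models
in \cite{HM3}. These theorems open a second route to $H^{(2)}$: prove
that the coefficients settle, and then expand the entropy of a short
chain. Low-noise terms have also been obtained from a cycle expansion
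of a zeta function \cite{All}. All these later works cover more general
processes than ours; like \cite{ZKD}, we consider only the binary
symmetric model.

The proof given here involves no enumeration of configurations, and it
reaches $H^{(2)}$ without analyticity, contraction or settling. In
Sec.~2 we show that the probability that the next received symbol
differs from the present one is exactly $p+t/q$. Here
$t=(1-2p)\eps(1-\eps)$, and $q$ is the probability that the present
symbol had, given its past. This recursion is not new in substance. It
is Blackwell's filter \cite{Bl} in a particular coordinate, and iterating
it gives the continued fraction found by Verbitskiy \cite{Ver}. Our
contribution is the way it is used. The average of $1/q$ is exactly $2$,
the size of the alphabet, and this makes the second order expansion a
calculation of three lines (Sec.~3).

The rest of the paper concerns the full series. In Sec.~4 a single
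identity for second derivatives proves both analyticity and the
conjecture of \cite{ZKD}. Sec.~5 gives an explicit lower bound on the
radius of convergence, and Sec.~6 is a summary. Orders three and four
are worked out by hand in the Appendix.

\section{The Hidden Markov Process and a One-Step Recursion}

\subsection{The model and its conditional entropies}

The source emits $s_1,s_2,\ldots\in\{\pm1\}$. The first symbol is
uniform, and at each step, independently of everything else, the source
flips ($s_{n+1}=-s_n$) with probability $p\in(0,1)$. The received symbol
$r_n$ is $-s_n$ with probability $\eps\in[0,1]$ and $s_n$ otherwise.
The errors are independent of one another and of the source. Logarithms
are natural, $\av{\cdot}$ denotes expectation, and
\[
h(x)=-x\log x-(1-x)\log(1-x).
\]

Let $H_N$ be the entropy of $(r_1,\ldots,r_N)$, with $H_0=0$. Then
$C_N=H_N-H_{N-1}$ is the entropy of $r_N$ given its predecessors. By
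stationarity $C_N$ does not increase with $N$, so the entropy rate is
\cite{CT}
\begin{equation}
H=\lim_{N\to\infty}\frac{H_N}{N}=\lim_{N\to\infty}C_N .
\label{rate}
\end{equation}
Multiplying $s_n$ and $r_n$ by $(-1)^n$ exchanges $p$ with $1-p$ and
leaves every $H_N$ unchanged. We may thus assume $0<p\le1/2$, and we put
\begin{equation}
\lambda=1-2p,\qquad t=\lambda\,\eps(1-\eps).
\label{t}
\end{equation}

\subsection{Putting the problem in recursive form}

For $n\ge1$ define two functions of the received word $r_1,\ldots,r_n$:
\[
q_n=\Pr(r_n\mid r_1,\ldots,r_{n-1}),\qquad
x_n=\Pr(r_{n+1}=-r_n\mid r_1,\ldots,r_n).
\]
Thus $q_n$ is the conditional probability of the symbol that was actually
received. We have $q_1=1/2$, and we set $x_0=1/2$. Given $s_n$ and
$r_1,\ldots,r_n$, the probability of either value of $r_{n+1}$ is a
weighted mean of $p$ and $1-p$. Averaging over $s_n$ gives
\begin{equation}
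q_n,\ x_n\in[p,1-p].
\label{range}
\end{equation}
By definition $q_{n+1}$ equals $x_n$ if the output changes sign, and
$1-x_n$ if it does not. Hence, for all $n\ge0$ and any function $f$,
\begin{equation}
\av{f(q_{n+1})\mid r_1,\ldots,r_n}=x_nf(x_n)+(1-x_n)f(1-x_n).
\label{average}
\end{equation}
The choice $f=-\log$ gives
\begin{equation}
C_{n+1}=\av{h(x_n)} .
\label{Ch}
\end{equation}

To express $x_n$ through $q_n$, condition on $r_1,\ldots,r_{n-1}$ and
fix a value $r$ for $r_n$, of conditional probability $q_n$. We compute
the probability $q_nx_n$ of receiving the pair $(r,-r)$ at times
$n,n+1$. Whether the source flips between these two times is independent
of $r_1,\ldots,r_n$.
\begin{itemize}
\item Suppose it does not flip. Whatever $s_n$ is, we receive $(r,-r)$
exactly when a specified one of the two symbols is corrupted and the
other is not. This has probability $\eps(1-\eps)$.
\item Suppose it flips. Now the same is true of the pair $(r,r)$, so
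$(r,-r)$ has probability $q_n-\eps(1-\eps)$.
\end{itemize}
Therefore $q_nx_n=(1-p)\,\eps(1-\eps)+p\,[q_n-\eps(1-\eps)]$, that is,
\begin{equation}
\boxed{\ x_n=p+\frac{t}{q_n}\ }\qquad(n\ge1).
\label{rec}
\end{equation}

\section{Expansion to Second Order}

In this section $n\ge2$, and the constants in $O(\cdot)$ depend on $p$
only, not on $n$ or $\eps$. Insert (\ref{rec}) into (\ref{Ch}). By
(\ref{range}) we have $0\le t/q_n\le t/p$, and $x_n$ lies in the interval
$[p,1-p]$, on which $h$ is smooth. Taylor's formula gives
\begin{equation}
C_{n+1}=h(p)+t\av{\frac1{q_n}}\log\frac{1-p}{p}
-\frac{t^2}{2p(1-p)}\av{\frac1{q_n^2}}+O(t^3).
\label{taylor}
\end{equation}
Both averages are read off from (\ref{average}), using $x_{n-1}=p+O(t)$
for the second:
\begin{equation}
\av{\frac1{q_n}}=2,\qquad
\av{\frac1{q_n^2}}=\av{\frac1{x_{n-1}}+\frac1{1-x_{n-1}}}
=\frac1{p(1-p)}+O(t).
\label{moments}
\end{equation}
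The errors are uniform in $n$, so by (\ref{rate})
\begin{equation}
H=h(p)+2t\log\frac{1-p}{p}-\frac{t^2}{2p^2(1-p)^2}+O(t^3).
\label{Ht}
\end{equation}
Substituting $t=(1-2p)(\eps-\eps^2)$ yields coefficients that are
invariant under $p\to1-p$. This completes the proof of the main result
of \cite{ZKD}.

\medskip
\noindent{\bf Theorem 1.} {\it For every fixed $0<p<1$, as $\eps\to0$,
\[
H=H^{(0)}+H^{(1)}\eps+H^{(2)}\eps^2+O(\eps^3),
\]
where}
\begin{gather*}
H^{(0)}=h(p),\qquad H^{(1)}=2(1-2p)\log\frac{1-p}{p},\\
H^{(2)}=-2(1-2p)\log\frac{1-p}{p}-\frac{(1-2p)^2}{2p^2(1-p)^2}.
\end{gather*}

\section{All Orders from Chains of Finite Length}

We now show that these are the first terms of a convergent series, and
that each term of the series is determined by a finite chain. As in
\cite{HM1}, analyticity will follow from uniform convergence of $C_N$ for
complex values of the parameter. Here the estimate that gives this
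convergence also shows when the coefficients settle.

\medskip
\noindent{\bf Iterating the recursion:} Define $h_0=h$ and
\begin{equation}
h_{n+1}(x)=x\,h_n\Bigl(p+\frac tx\Bigr)
+(1-x)\,h_n\Bigl(p+\frac t{1-x}\Bigr).
\label{hn}
\end{equation}
We let $t$ and $x$ be complex, with
\[
|t|<p^2/4,\qquad x\in D=\{\,p/2<\operatorname{Re}x<1-p/2\,\}.
\]
In the strip $D$ both $|x|$ and $|1-x|$ exceed $p/2$. The two arguments
of $h_n$ in (\ref{hn}) are therefore at distance less than $p/2$ from
$p$, and they lie in $D$ because $p\le1/2$. With principal logarithms
$h$ is analytic in $D$, so every $h_n$ is analytic in $(x,t)$. Also
$h_n(1-x)=h_n(x)$, which gives $h_n'(1/2)=0$; primes denote derivatives
in $x$.

When $t$ comes from a noise level $\eps\in[0,1]$, eqs.~(\ref{average})
and (\ref{rec}) say that $\av{h_j(x_{n+1})}=\av{h_{j+1}(x_n)}$ for all
$j,n\ge0$. Starting from (\ref{Ch}) and going back to $x_0=1/2$, we find
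\begin{equation}
C_N=h_{N-1}(1/2)\qquad(N\ge1).
\label{CN}
\end{equation}
This formula continues $C_N$ analytically to the disc $|t|<p^2/4$.

\medskip
\noindent{\bf Differentiating twice:} For any analytic $f$ one has the
identity, familiar from perspective functions in convex analysis,
\begin{equation}
\frac{d^2}{dx^2}\Bigl[x\,f\Bigl(p+\frac tx\Bigr)\Bigr]
=\frac{t^2}{x^3}\,f''\Bigl(p+\frac tx\Bigr).
\label{second}
\end{equation}
The terms containing $f'$ cancel, and so each additional site costs
{\it two} powers of $t$. Applied to both terms of (\ref{hn}), the
identity gives
\[
\sup_D|h_{n+1}''|\le\theta\,\sup_D|h_n''|,\qquad
\theta=\frac{16|t|^2}{p^3}<p\le\frac12 .
\]
At least one of $|x|$ and $|1-x|$ is $1/2$ or more, so
$|h''(x)|=1/|x(1-x)|\le4/p$ in $D$. Hence $|h_n''|\le4\theta^n/p$ in $D$.

\medskip
\noindent{\bf Comparing successive lengths:} By (\ref{hn}) and
(\ref{CN}),
\[
C_{N+1}-C_N=h_{N-1}(p+2t)-h_{N-1}(1/2).
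\]
The segment from $1/2$ to $p+2t$ lies in $D$, and its length is at most
$1/2-p+p^2/2\le1/2$. Since $h_{N-1}'(1/2)=0$, Taylor's formula with
integral remainder gives
\[
|C_{N+1}-C_N|\le\frac12\cdot\frac14\cdot\frac{4\theta^{N-1}}{p}
=\frac{\theta^{N-1}}{2p}.
\]
As $\theta<1/2$, the functions $C_N$ converge uniformly in the disc.
Their limit is analytic, and by (\ref{rate}) it continues $H$. Summing the
geometric series gives $|H-C_N|\le\theta^{N-1}/p$, which is
$O(\eps^{2N-2})$ by (\ref{t}). The Taylor coefficients in $\eps$ of $H$
and $C_N$ thus agree through order $2N-3$. Writing $C_N^{(k)}$ for the
coefficient of $\eps^k$ in $C_N$, we have proved:

\medskip
\noindent{\bf Theorem 2.} {\it Let $0<p\le1/2$. Then $H$ and all the
$C_N$ extend to analytic functions of $t=(1-2p)\eps(1-\eps)$ in the disc
$|t|<p^2/4$, where
\begin{equation}
|H-C_N|\le\frac1p\Bigl(\frac{16|t|^2}{p^3}\Bigr)^{N-1}\qquad(N\ge1).
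\label{bound}
\end{equation}
Consequently, for every $0<p<1$, the entropy rate is analytic at
$\eps=0$ and}
\[
C_N^{(k)}=H^{(k)}\qquad\mbox{\it for all}\quad
N\ge\Bigl\lceil\frac{k+3}{2}\Bigr\rceil .
\]

\medskip
The last statement is the conjecture of \cite{ZKD}, established earlier
in \cite{ZDKA,HM2}.

\section{A Bound on the Radius of Convergence}

Let $\rho(p)$ be the radius of convergence of (\ref{series}). In
\cite{ZKD} it was estimated by extrapolation from eleven coefficients.
Rigorous domains of analyticity, described by systems of inequalities in
auxiliary parameters, appear in \cite{HM1,HMP}. Theorem~2 gives a bound
in closed form. For complex $\eps$ we have
$|t|\le\lambda|\eps|(1+|\eps|)$, so $H$ is analytic in the disc where the
right side is less than $p^2/4$. Solving this quadratic inequality, with
$\lambda+p^2=(1-p)^2$, we obtain:

\medskip
\noindent{\bf Corollary.} {\it For $0<p<1/2$,
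\begin{equation}
\rho(p)=\rho(1-p)\ \ge\ \frac12\Bigl(\frac{1-p}{\sqrt{1-2p}}-1\Bigr),
\label{radius}
\end{equation}
and the series (\ref{series}) sums to the entropy rate for every
$\eps\in[0,1]$ smaller than the right side.}

\medskip
The bound behaves as $p^2/4$ for small $p$. It tends to infinity as
$p\to1/2$, and at $p=1/2$ one has $H=\log2$ for all $\eps$. We do not
claim that (\ref{radius}) is an equality.

\section{Summary}

For the binary symmetric {\it HMP} with $0<p<1$, the prediction of the
next symbol obeys the exact rule $x_n=p+t/q_n$. The expansion of the
entropy rate to second order follows from Taylor's formula and the first
two moments of $1/q_n$. Under the same rule second derivatives gain a
factor $t^2$ at each site. This proves that the series converges near
$\eps=0$, and explains why about $k/2$ sites suffice for its $k$-th
coefficient.

\section*{Appendix}

The calculation of Sec.~3 can be continued by hand. We give two more
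orders as a check; nothing above depends on them. Put $v=p(1-p)$, so
that $\lambda^2=1-4v$. By (\ref{average}) and (\ref{rec}),
\[
\av{q_n^{-k}}=\av{g_k\Bigl(p+\frac{t}{q_{n-1}}\Bigr)},\qquad
g_k(x)=x^{1-k}+(1-x)^{1-k}.
\]
Expanding $g_k$ at $p$ and using (\ref{moments}), we get, uniformly in
$n\ge3$,
\begin{align*}
\av{q_n^{-2}}&=\frac1v-\frac{2\lambda}{v^2}\,t+\frac{1-3v}{v^4}\,t^2+O(t^3),\\
\av{q_n^{-3}}&=\frac{1-2v}{v^2}-\frac{4\lambda(1-v)}{v^3}\,t+O(t^2),\\
\av{q_n^{-4}}&=\frac{1-3v}{v^3}+O(t).
\end{align*}
Now carry (\ref{taylor}) to fourth order, with $h'''(p)=\lambda/v^2$ and
$h''''(p)=-2(1-3v)/v^3$:
\[
H=h(p)+2t\log\frac{1-p}{p}-\frac{t^2}{2v^2}
+\frac{\lambda(1+4v)}{6v^4}\,t^3
-\frac{1+8v-49v^2+32v^3}{12v^6}\,t^4+O(t^5).
\]
Substituting $t=\lambda(\eps-\eps^2)$ and $v=(1-\lambda^2)/4$ gives
\begin{align*}
H^{(3)}&=\frac{16\lambda^2(3+10\lambda^2-5\lambda^4)}{3(1-\lambda^2)^4},\\
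H^{(4)}&=-\frac{8\lambda^2(3+140\lambda^2+114\lambda^4-20\lambda^6-109\lambda^8)}
{3(1-\lambda^2)^6}.
\end{align*}
Both agree with the values obtained by computer algebra in \cite{ZKD}.

\begin{thebibliography}{99}

\bibitem{EM} Y. Ephraim and N. Merhav, Hidden Markov processes,
{\it IEEE Trans. Inform. Theory} {\bf 48} (2002), 1518--1569.

\bibitem{JSS} P. Jacquet, G. Seroussi and W. Szpankowski, On the entropy
of a hidden Markov process, {\it Proc. Data Compression Conference}
(2004), 362--371.

\bibitem{OW} E. Ordentlich and T. Weissman, New bounds on the entropy
rate of hidden Markov processes, {\it Proc. IEEE Information Theory
Workshop} (2004), 117--122.

\bibitem{ZKD} O. Zuk, I. Kanter and E. Domany, The entropy of a binary
hidden Markov process, {\it J. Stat. Phys.} {\bf 121} (2005), 343--360;
arXiv:cs/0507060.

\bibitem{ZDKA} O. Zuk, E. Domany, I. Kanter and M. Aizenman, From
finite-system entropy to entropy rate for a hidden Markov process,
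arXiv:cs/0510016.

\bibitem{HM1} G. Han and B. Marcus, Analyticity of entropy rate of
hidden Markov chains, {\it IEEE Trans. Inform. Theory} {\bf 52} (2006),
5251--5266.

\bibitem{HM2} G. Han and B. Marcus, Derivatives of entropy rate in
special families of hidden Markov chains, {\it IEEE Trans. Inform.
Theory} {\bf 53} (2007), 2642--2652.

\bibitem{HM3} G. Han and B. Marcus, Asymptotics of entropy rate in
special families of hidden Markov chains, arXiv:0810.2144.

\bibitem{All} A. E. Allahverdyan, Entropy of hidden Markov processes via
cycle expansion, arXiv:0810.4341.

\bibitem{Bl} D. Blackwell, The entropy of functions of finite-state
Markov chains, {\it Trans. First Prague Conf. Information Theory,
Statistical Decision Functions, Random Processes} (1957), 13--20.

\bibitem{Ver} E. Verbitskiy, Thermodynamics of the binary symmetric
channel, arXiv:1509.03231.

\bibitem{CT} T. M. Cover and J. A. Thomas, {\it Elements of Information
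Theory}, Wiley, New York, 1991, Sec.~4.2.

\bibitem{HMP} G. Han, B. Marcus and Y. Peres, A note on a complex
Hilbert metric with application to domain of analyticity for entropy
rate of hidden Markov processes, arXiv:0905.2479.

\end{thebibliography}

\end{document}
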